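# Trading Error against Disagreement in Non-Bayesian Learning under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a directed network observe independent, finite-valued signals about an unknown state, and up to $f$ of them are Byzantine with full information. Su and Vaidya showed how to learn the state on networks that support iterative Byzantine consensus, and left open the tradeoff between reaching consensus and detecting the state. We quantify this tradeoff by two exponents. The *error exponent* governs the probability that a non-faulty belief at time $t$ is more than $\delta_t$ from the truth. The *disagreement exponent* governs the probability that two non-faulty beliefs are more than $\delta_t$ apart. The system is synchronous, the agents know the network and the likelihoods, and messages and computation are unrestricted.

- For $\delta_t<1/4$ with $t\delta_t\to\infty$, we determine all achievable pairs of exponents on every directed network. The lower bound covers all randomized rules, and a deterministic rule matches it. On a five-agent network, the boundary is a curve along which either exponent improves only at the expense of the other.
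- For $\delta_t\le 1/(3t)$, which includes exact agreement, we determine the achievable pairs on undirected networks of minimum degree at least $3f$, and on a class of directed networks that contains the five-agent example. On a ten-agent network, the optimal disagreement exponent is smaller than in the first regime by a factor that is unbounded as the signal distributions vary.

## 1 Introduction

In non-Bayesian learning, networked agents combine private observations with messages from their neighbors to identify an unknown state [6, 7, 12]. Su and Vaidya [15] introduced Byzantine agents into this problem. Their rules interleave local updates with iterative Byzantine consensus, so the network must support such consensus. They observed that learning does not need this assumption, and posed the tradeoff between consensus and detectability as future work.

Other work treats the two sides separately. Tseng and Vaidya [16] characterized the directed networks on which Byzantine consensus is possible for arbitrary inputs. On the detection side, Mitra, Richards and Sundaram [10] gave a resilient rule that does not average beliefs, and Ren, Yan and Mo [13] studied optimal error exponents at a fusion center. The closest result is by Mallick and Chebolu [9]. They found the optimal error exponent of one designated agent, for two hypotheses, in undirected networks with signatures. They impose no agreement requirement, and leave the problem with agreement open in their model.

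When a network can detect the state but cannot reach consensus, the agents sometimes disagree. Disagreement implies that someone is wrong, so it is at most as likely as error. We ask how much less likely it can be made, and at what cost in accuracy. We use the fault model of [15], which has no signatures. To our knowledge, this question has not been answered before.

**Contributions:** The answer depends on the source components $S$ left after deleting two candidate fault sets $F$ and $F'$. We say that $F$ *splits* $S$ if deleting $F$ together with some fault set can leave a source component disjoint from $S$.

- For tolerances $\delta_t<1/4$ with $t\delta_t\to\infty$, each triple $(F,F',S)$ imposes one constraint, and these constraints describe the achievable region exactly (Theorem 2). If neither set splits $S$, the Chernoff information of $S$ bounds the error exponent. If both do, it bounds the disagreement exponent. If exactly one does, the two exponents are constrained like the two error exponents of a single hypothesis test on the signals of $S$.
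- For $\delta_t\le1/(3t)$, a further obstruction appears. We find the exact region on networks where no $S$ is split by both sets, and on undirected networks of minimum degree at least $3f$ (Theorem 3). Example 3 shows that the order $1/t$ in Theorem 2 cannot be improved.

The matching rules use exhaustive search. They show how far any rule can go, and are not efficient.

Our lower bounds combine a change of measure with the covering argument of Fischer, Lynch and Merritt [3]. The second one uses a long covering, as in Lamport's weak generals problem [8], where exact and approximate agreement also behave differently. Restricting attention to inputs that are not too improbable is in the spirit of condition-based consensus [11]. The probability of agreement on worst-case inputs was studied in [4]. Our exact-agreement rule borrows the rotating king of [1] and the enumeration of fault sets of [16]. The main new step is Lemma 4, which shows that once the short coverings are excluded, every chain of indistinguishable executions between likely executions of different states is long.

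**Outline:** Section 2 gives the model. Section 3 defines splitting and relates it to consensus. Sections 4 and 5 treat the two ranges of tolerance. Section 6 lists what remains open.

## 2 Problem Formulation

*Network Model:* There are $n$ agents on a fixed directed graph $G(\mathcal V,\mathcal E)$, and $0\le f<n$. A *fault set* is a set of at most $f$ agents. One fault set, fixed before the execution and unknown to the other agents, is Byzantine. In each synchronous iteration, an agent sends a message on each outgoing link, receives its incoming messages, and then observes a signal. Agents may toss coins. Byzantine agents know the true state and the entire history of every agent, and may send arbitrary messages. Our attacks use no knowledge of future signals or coins.

*Observation Model:* The true state $\theta^*$ lies in a finite set $\Theta$ with $|\Theta|\ge2$. The signals $\xi^i_1,\xi^i_2,\dots$ of agent $i$ have law $\ell_i(\cdot|\theta^*)$ on a finite set $\mathcal X_i$. They are independent across agents and time. Every $\ell_i(\cdot|\theta)$ has full support.

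A *profile* $q=(q_i)_{i\in\mathcal V}$ consists of one distribution on each $\mathcal X_i$. With $D$ denoting Kullback–Leibler divergence, put
$$D_\theta(q;U)=\sum_{i\in U}D\big(q_i\,\|\,\ell_i(\cdot|\theta)\big),\qquad U\subseteq\mathcal V .$$
Only the coordinates of $q$ in $U$ matter here.

*Error and Disagreement:* For each horizon $t$, a *learning rule* specifies a protocol of $t$ iterations, after which agent $i$ outputs a distribution $\mu_t^i$ on $\Theta$. The protocol may depend on $G$, $f$, $t$ and all the likelihoods. Let $\|\cdot\|$ be total variation distance, $\mathbf 1_\theta$ the point mass at $\theta$, and $\mathcal N$ the set of non-faulty agents. Given tolerances $\delta_t\ge0$, define
$$\mathrm{err}(t)=\sup\ \mathbb P\Big(\max_{i\in\mathcal N}\|\mu_t^i-\mathbf 1_{\theta^*}\|>\delta_t\Big),\qquad
\mathrm{dis}(t)=\sup\ \mathbb P\Big(\max_{i,j\in\mathcal N}\|\mu_t^i-\mu_t^j\|>\delta_t\Big).$$
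The suprema are over the true state, the fault set and the Byzantine strategy.

Two distributions that each put mass at least $1-\delta_t$ on $\theta^*$ are within $\delta_t$ of each other. Hence $\mathrm{dis}(t)\le\mathrm{err}(t)$, and throughout we consider pairs with $0<\alpha<\infty$ and $\alpha\le\beta\le\infty$. Such a pair is *achievable* if some rule has
$$\liminf_{t\to\infty}-\tfrac1t\log\mathrm{err}(t)\ge\alpha,\qquad \liminf_{t\to\infty}-\tfrac1t\log\mathrm{dis}(t)\ge\beta .$$

## 3 Byzantine Consensus and Split Sources

A *source component* of a directed graph is a strongly connected component that no link enters from outside.

**Definition 1.** For fault sets $F,F'$, possibly equal, let $\mathrm{Src}(F,F')$ be the set of source components of $G-(F\cup F')$. If $S\in\mathrm{Src}(F,F')$, then $(F,F',S)$ is a *source triple*. The pair $(F,F')$ is *separating* if $|\mathrm{Src}(F,F')|\ge2$.

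**Definition 2.** A fault set $F$ *splits* $S$ if, for some fault set $F''$, some member of $\mathrm{Src}(F,F'')$ is disjoint from $S$. A source triple $(F,F',S)$ is *split* if at least one of $F,F'$ splits $S$, and *doubly split* if both do.

Every source triple with a separating pair is doubly split. The known characterization of consensus takes the following form. Our proofs do not use it.

**Theorem 1** ([16]; see [14, Theorem 3]). *Exact synchronous Byzantine consensus is solvable on $G$ if and only if no source triple is split.*

In [14] the condition says that the set of ancestors of any agent in $G-(F\cup F')$ meets the set of ancestors of any agent in $G-(F\cup F'')$. This is equivalent, because every ancestor set contains a source component and every source component is an ancestor set.

**Remark 1.** The networks of [15] have no split triple. Suppose $S\in\mathrm{Src}(F,F')$ and $S'\in\mathrm{Src}(F,F'')$ are disjoint. Delete $F$, the links from $F'$ into $S$, and the links from $F''$ into $S'$. The result is a reduced graph with two source components, which [15] excludes.

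## 4 Learning with Approximate Consensus

### 4.1 Identifiability

Given $(\alpha,\beta)$, let $\gamma(F,S)=\beta$ if $F$ splits $S$, and $\gamma(F,S)=\alpha$ otherwise.

**Condition 1.** For every source triple $(F,F',S)$, all $\theta\ne\theta'$ and every profile $q$,
$$D_\theta(q;S)\ge\gamma(F,S)\quad\text{or}\quad D_{\theta'}(q;S)\ge\gamma(F',S).$$

**Theorem 2.** *Suppose $\delta_t<1/4$ for all large $t$. Then every achievable pair satisfies Condition 1. If also $t\delta_t\to\infty$, then every pair that satisfies Condition 1 is achieved by a deterministic rule that communicates in $O(n/\delta_t)$ iterations.*

To interpret the condition, put
$$C(S)=\min_{\theta\ne\theta'}\min_q\max\{D_\theta(q;S),D_{\theta'}(q;S)\},\qquad
K(S)=\min_{\theta\ne\theta'}\sum_{i\in S}D\big(\ell_i(\cdot|\theta')\,\|\,\ell_i(\cdot|\theta)\big).$$
Thus $C(S)$ is the smallest Chernoff information between two states, given the signals of $S$ [2, Ch. 11]. An unsplit triple requires $\alpha\le C(S)$. A doubly split triple requires $\beta\le C(S)$. A triple split by exactly one of its fault sets requires
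$$\beta\le\inf\{D_\theta(q;S):D_{\theta'}(q;S)<\alpha\}\quad\text{for all }\theta\ne\theta', \tag{1}$$
which is Hoeffding's tradeoff between the two errors of a test [5].

**Corollary 1.** *Let $\delta_t<1/4$ and $t\delta_t\to\infty$. Let $\alpha^*$ be the minimum of $C(S)$ over all source triples. Achievable pairs exist if and only if $\alpha^*>0$. In that case the largest achievable $\alpha$ is $\alpha^*$, and the supremum of the achievable $\beta$ is*
$$\beta^*=\min\Big\{\min_{\text{doubly split triples}}C(S),\ \min_{\text{split triples}}K(S)\Big\},\qquad \min\emptyset=\infty .$$

*Proof.* Condition 1 is weakest when $\beta=\alpha$, and then it says $\alpha\le\alpha^*$. As $\alpha\downarrow0$, the constraint in (1) forces $q_i\to\ell_i(\cdot|\theta')$ for $i\in S$. So the smallest right-hand side of (1) increases to $K(S)$. Finally, $C(S)\le K(S)$. ∎

The formula for $\alpha^*$ is a counterpart, without signatures, of the formula in [9]. Our main interest is the region $\beta>\alpha$.

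**Example 1 (no gain).** Let $G$ be complete with $2f<n\le3f$. Any set $S$ of $n-2f$ agents belongs to a doubly split triple: divide the other agents into $F$ and $F'$, and take $F''=S$. Every source component has at least $n-2f$ agents. So $\beta\le\alpha^*$, and at the level of exponents, agreeing is as hard as being right.

In the remaining examples $\Theta=\{0,1\}$. A *$p$-signal* is a bit that differs from $\theta^*$ with probability $p\in(0,1/2)$. Its Chernoff information is $c(p)=-\log\big(2\sqrt{p(1-p)}\big)$, and Chernoff information is additive over such signals. We write $d(\cdot\|\cdot)$ for binary divergence.

**Example 2 (a strict tradeoff).** Take $f=1$ and agents $a,a',b,b',z$, all with $p$-signals. There are two-way links between $a$ and $a'$, between $b$ and $b'$, and between $z$ and every other agent. In addition, $a$ has links to $b,b'$, and $b$ has links to $a,a'$.

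Deleting $\{z,b\}$ leaves the single source $\{a,a'\}$. Deleting $\{z,a\}$ leaves the single source $\{b,b'\}$. Every other deletion of at most two agents leaves a strongly connected graph. Hence $\{z\}$ splits these two sources and no others. For $y\ne z$, the sources that arise with $F=\{y\}$ lie in a four-element set, and at most one has fewer than three elements, so they intersect pairwise. Those that arise with $F=\emptyset$ have at least four elements and also intersect pairwise.

Thus no triple is doubly split. By convexity, the two coordinates of $q$ in (1) may be taken equal. The achievable pairs are therefore exactly those with
$$\alpha=2\,d(x\|p),\qquad \alpha\le\beta\le2\,d(x\|1-p),\qquad p<x\le\tfrac12 .$$
For $p=0.1$, the optimal error exponent is about $1.02$, and attaining it forces $\beta=\alpha$. As $\alpha$ decreases to $0$, the best $\beta$ rises to about $3.52$.

### 4.2 Lower Bound

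Fix a rule, a horizon $t$ and a profile $q$. The *base run* is a fault-free execution in which each agent $i$ receives independent signals of law $q_i$. We call these the *base signals*.

A *gluing sequence* is a sequence $F_1,S_1,F_2,\dots,S_{k-1},F_k$ with $S_j\in\mathrm{Src}(F_j,F_{j+1})$ and $S_{j-1}\cap S_j=\emptyset$. For each $j$, create a *world* $W_j$ containing one copy of each agent outside $F_j$. For each $v\in S_j$, identify the copies of $v$ in $W_j$ and $W_{j+1}$. Consecutive sets $S_j$ are disjoint, so each copy lies in one world or in two consecutive worlds.

Each copy of $v$ runs the program of $v$, with the coins that $v$ uses in the base run. It is given either the base signals of $v$ or a *fresh* independent signal sequence. Let $u$ be an incoming neighbor of $v$. A copy of $v$ receives its messages from $u$ as follows.

- If a world containing this copy also contains a copy of $u$, it receives what that copy of $u$ sends on the link $(u,v)$.
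- Otherwise it receives what $u$ sends to $v$ in the base run.

The first case is unambiguous. If $v\in S_j$ and $u\notin F_j\cup F_{j+1}$, then $u\in S_j$ because $S_j$ is a source component, so the two copies of $u$ have been identified.

Let $Q$ be the law of this system. Call $W_j$ a *$(\theta,U)$-world*, where $U\subseteq\mathcal V\setminus F_j$, if its copies of the agents in $U$ have base signals and each other copy has fresh signals of law $\ell_i(\cdot|\theta)$. Such a world *errs* if one of its outputs is more than $\delta_t$ from $\mathbf 1_\theta$. It *disagrees* if two of its outputs are more than $\delta_t$ apart.

**Lemma 1.** *For every $q$ and $\varepsilon>0$ there are events $T_t$, determined by the base signals, with $Q(T_t)\to1$, such that every $(\theta,U)$-world $W$ of every such system satisfies*
$$Q(T_t\cap\{W\text{ errs}\})\le e^{t(D_\theta(q;U)+\varepsilon)}\,\mathrm{err}(t),$$
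$$Q(T_t\cap\{W\text{ disagrees}\})\le e^{t(D_\theta(q;U)+\varepsilon)}\,\mathrm{dis}(t).$$

For a rule achieving $(\alpha,\beta)$ and for small $\varepsilon$, the first bound is exponentially small when $D_\theta(q;U)<\alpha$. The second is exponentially small when $D_\theta(q;U)<\beta$.

*Proof of necessity in Theorem 2.* Suppose a rule achieves $(\alpha,\beta)$, but $(F,F',S)$, $\theta$, $\theta'$ and $q$ violate Condition 1. Start with the gluing sequence $F,S,F'$. If $F$ splits $S$, extend it on the left by a fault set and a source component that witness this. If $F'$ splits $S$, extend it likewise on the right.

Give base signals to the copies of $S$ shared by the worlds of $F$ and $F'$. Give all other copies fresh signals, drawn under $\theta$ on the left side and under $\theta'$ on the right side. The world of $F$ is a $(\theta,S)$-world. The world to its left, if present, is a $(\theta,\emptyset)$-world. Let $\mu$ be the output of one shared copy in $S$.

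If $F$ does not split $S$, then $D_\theta(q;S)<\alpha$. With probability tending to one, the world of $F$ does not err.

If $F$ splits $S$, then $D_\theta(q;S)<\beta$. With probability tending to one, the world of $F$ does not disagree and the world to its left does not err. These two worlds have a copy in common.

In both cases $\|\mu-\mathbf 1_\theta\|\le2\delta_t$ with probability tending to one. Symmetrically, $\|\mu-\mathbf 1_{\theta'}\|\le2\delta_t$ with probability tending to one. Hence $1\le4\delta_t$ for large $t$, a contradiction. ∎

*Proof of Lemma 1.* Let $T_t$ be the event that, for every $i$ and $\theta$, the base signals satisfy
$$\sum_{s=1}^t\log\frac{q_i(\xi^i_s)}{\ell_i(\xi^i_s|\theta)}\le t\Big(D\big(q_i\|\ell_i(\cdot|\theta)\big)+\frac\varepsilon n\Big).$$
The law of large numbers gives $Q(T_t)\to1$.

Let $W=W_j$. Obtain a law $P$ from $Q$ by drawing the base signals of the agents in $U$ under $\theta$ instead. On $T_t$ we have $dQ/dP\le e^{t(D_\theta(q;U)+\varepsilon)}$.

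Under $P$, the world $W_j$ is a legal execution on $G$ with true state $\theta$ and fault set $F_j$. Its copies have independent signals and coins with the correct laws, and they receive one another's messages. The Byzantine agents supply the remaining messages by simulating the base run and all other copies. To do so, they read the past signals and coins of the non-faulty agents, and sample all other random inputs themselves. Therefore $P(W\text{ errs})\le\mathrm{err}(t)$ and $P(W\text{ disagrees})\le\mathrm{dis}(t)$. ∎

### 4.3 A Matching Learning Rule

The rule reserves the last $r$ iterations, called *rounds*, for communication. The *view* of agent $i$ at round $0$ is the empirical distribution $x_i$ of its first $N=t-r$ signals. In round $s$, each agent sends its view at round $s-1$ on all outgoing links. Its view at round $s$ consists of its previous view and the message received on each incoming link. A missing or malformed message is replaced by a fixed well-formed one.

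A *scenario* $\sigma$ consists of a state $\theta_\sigma$, a fault set $F_\sigma$, an empirical distribution $x_i$ for each $i\notin F_\sigma$, and the well-formed messages sent by $F_\sigma$ in the $r$ rounds. There are finitely many scenarios, and each determines all non-faulty views. Define
$$\mathrm{cost}(\sigma)=D_{\theta_\sigma}(x;\mathcal V\setminus F_\sigma).$$
Call $\sigma$ *likely* if its cost is below $\alpha$, and *plausible* if its cost is below $\beta$. Likely scenarios are plausible.

The cost does not depend on Byzantine messages. So the method of types [2, Ch. 11] shows that, under any attack, the actual scenario satisfies
$$\mathbb P(\mathrm{cost}\ge a)\le(N+1)^{\sum_i|\mathcal X_i|}\,e^{-Na}. \tag{2}$$
Costs are finite, so every scenario is plausible when $\beta=\infty$.

Two scenarios *share* a set of agents at round $s\le r$ if each of these agents is non-faulty in both and has the same view at round $s$ in both. They then share the set at all earlier rounds, and in particular have the same empirical distributions on it. Write $\sigma\sim_s\tau$ if they share at least one agent at round $s$. An *$s$-chain of length $k$* is a sequence $\sigma_0\sim_s\cdots\sim_s\sigma_k$ of plausible scenarios, with repetitions allowed.

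> **Algorithm 1** (agent $i$, horizon $t$). Let $\kappa=\lceil2/\delta_t\rceil$ and $r=2\kappa n$. Let $\nu$ be the uniform distribution on $\Theta$.
>
> 1. Observe $t-r$ signals, then exchange views for $r$ rounds.
> 2. For each $\theta$, consider the $r$-chains that start at a scenario in which $i$ is non-faulty and has its actual final view, and that end at a likely scenario with state $\theta$. Let $h_i(\theta)$ be the least length of such a chain, or $\infty$ if there is none.
> 3. Put $w_i(\theta)=\max\{0,1-h_i(\theta)/\kappa\}$, and output $\mu_t^i=\nu+\sum_\theta w_i(\theta)(\mathbf 1_\theta-\nu)$.

Since $t\delta_t\to\infty$, we have $r=o(t)$. The finitely many horizons with $r\ge t$ can be treated arbitrarily.

**Lemma 2.** *If $\sigma\sim_s\tau$ and $s\ge n$, then $\sigma$ and $\tau$ share a member of $\mathrm{Src}(F_\sigma,F_\tau)$ at round $s-n$.*

*Proof.* If they share $v$ at some positive round, then at the preceding round they share every incoming neighbor of $v$ outside $F_\sigma\cup F_\tau$. In $G-(F_\sigma\cup F_\tau)$, every agent is reached from all members of some source component by paths of length less than $n$. ∎

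**Lemma 3.** *Let $s\ge n$. Suppose $\sigma$ and $\tau$ share at round $s-n$ a set $S$ that $F_\sigma$ does not split. Then $\rho\sim_s\sigma$ implies $\rho\sim_{s-n}\tau$.*

*Proof.* By Lemma 2, $\rho$ and $\sigma$ share some $S'\in\mathrm{Src}(F_\sigma,F_\rho)$ at round $s-n$. Since $F_\sigma$ does not split $S$, there is an agent in $S\cap S'$. All three scenarios share it. ∎

The next lemma is the key to the analysis.

**Lemma 4.** *Assume Condition 1. If $kn\le s\le r$, then no $s$-chain of length $k$ joins two likely scenarios with different states.*

*Proof of sufficiency in Theorem 2.* Let $\theta\ne\theta'$, with $h_i(\theta)$ and $h_i(\theta')$ finite. The starting scenarios of the two shortest chains share agent $i$ at round $r$. Joining the chains gives one of length $h_i(\theta)+h_i(\theta')+1$ between likely scenarios with different states. By Lemma 4, this length exceeds $2\kappa$, so $h_i(\theta)+h_i(\theta')\ge2\kappa$. Thus at most one weight $w_i(\theta)$ is positive, and $\mu_t^i$ is a probability distribution.

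If the actual scenario is likely, then $h_i(\theta^*)=0$ for all $i\in\mathcal N$. Every non-faulty agent outputs $\mathbf 1_{\theta^*}$.

Suppose the actual scenario is plausible, and let $i,j\in\mathcal N$. Placing the actual scenario in front of a chain for $i$ gives a chain for $j$. Hence $h_j(\theta)\le h_i(\theta)+1$, and by symmetry $|w_i(\theta)-w_j(\theta)|\le1/\kappa$. At most two states have positive weight at $i$ or $j$, so $\|\mu_t^i-\mu_t^j\|\le2/\kappa\le\delta_t$.

An error therefore requires cost at least $\alpha$, and a disagreement requires cost at least $\beta$. Since $N=t-o(t)$, inequality (2) completes the proof. ∎

*Proof of Lemma 4.* We use induction on $k$. The case $k=0$ is trivial. Let $\sigma_0,\dots,\sigma_k$ be such a chain with $k\ge1$. Some consecutive scenarios have different states. Call them $\sigma$ and $\tau$. By Lemma 2, they share some $S\in\mathrm{Src}(F_\sigma,F_\tau)$ at round $s-n$. Let $x$ be their common empirical distributions on $S$.

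By Condition 1, after exchanging the names of $\sigma$ and $\tau$ if necessary,
$$\gamma(F_\sigma,S)\le D_{\theta_\sigma}(x;S)\le\mathrm{cost}(\sigma)<\beta .$$
So $F_\sigma$ does not split $S$. Also $\mathrm{cost}(\sigma)\ge\alpha$, so $\sigma$ is not likely and is not an end of the chain.

Let $\rho$ be the other neighbor of $\sigma$ in the chain. Lemma 3 gives $\rho\sim_{s-n}\tau$. Deleting $\sigma$ leaves an $(s-n)$-chain of length $k-1$ with the same ends, contrary to the induction hypothesis. ∎

**Remark 2.** The instances for all horizons can run in parallel, and only finitely many communicate in any iteration. By (2) and the Borel–Cantelli lemma, almost surely $\mu_t^i=\mathbf 1_{\theta^*}$ for all large $t$ and all $i\in\mathcal N$. So the rule also learns in the sense of [15].

## 5 Learning with Exact Consensus

### 5.1 Identifiability

Algorithm 1 lets the belief change gradually along a chain. At tolerances of order $1/t$ and below, this can become impossible.

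Say that $\theta$ *claims* a profile $q$ if one of the following holds:

1. $D_\theta(q;\mathcal V\setminus F)<\alpha$ for some fault set $F$.
2. $D_\theta(q;\mathcal V\setminus F)<\beta$ and $D_\theta(q;\mathcal V\setminus F')<\beta$ for some separating pair $(F,F')$.

**Condition 2.** No profile is claimed by two different states.

**Theorem 3.** *Suppose $0\le\delta_t\le1/(3t)$.*

*(a) If $G$ has no doubly split triple, then $(\alpha,\beta)$ is achievable if and only if Condition 1 holds.*

*(b) If $G$ is undirected with minimum degree at least $3f$, then $(\alpha,\beta)$ is achievable if and only if Conditions 1 and 2 hold.*

*In both cases, each achievable pair is achieved by a deterministic rule that outputs point masses and communicates in a number of iterations depending only on $n$ and $f$.*

By (a), the whole region of Example 2 is achievable with exact agreement. Part (b) shows that this is not so in general.

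**Example 3 (an unbounded gap).** Take $f=2$, two disjoint triangles, and four hubs adjacent to all other agents. The minimum degree is $6$. The signals of the hubs are uninformative. Each triangle has one *strong* agent with $p$-signals, where $p\le1/4$, and two *weak* agents with $\frac14$-signals.

A pair is separating exactly when its union is the set of hubs. The triangles then give doubly split triples. Every other source is the whole of $\mathcal V\setminus(F\cup F')$ and is unsplit, as shown in Section 5.3. For $\delta_t<1/4$ with $t\delta_t\to\infty$, Theorem 2 gives the region
$$\alpha\le2c(\tfrac14),\qquad \beta\le c(p)+2c(\tfrac14).$$
The bound on $\beta$ tends to infinity as $p\to0$.

Now let $q$ follow state $0$ at the strong agents and state $1$ elsewhere. State $1$ claims $q$, by taking the two strong agents as the fault set. State $0$ claims $q$ whenever $\beta>4\,d(\frac14\|\frac34)=2\log3$, by dividing the hubs into two fault sets. So for $\delta_t\le1/(3t)$, every achievable pair has $\beta\le2\log3$, however accurate the strong agents are.

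### 5.2 Lower Bound

**Lemma 5.** *On any network, suppose a rule achieves $(\alpha,\beta)$ and $\theta$ claims $q$. Then there is a fault set $F$ such that, with probability tending to one, every agent outside $F$ ends the base run for $q$ within $(t+3)\delta_t$ of $\mathbf 1_\theta$.*

*Proof of necessity in Theorem 3.* Condition 1 is necessary by Theorem 2. In case (b) we have $n>2f$. If two states claim the same profile, some agent lies outside both fault sets given by Lemma 5. Then $1\le2(t+3)\delta_t\le2(t+3)/(3t)$ for all large $t$, which is false. ∎

*Proof of Lemma 5.* For a claim of the first kind, use the gluing sequence consisting of $F$ alone, and give every copy its base signals. The single world reproduces the base run outside $F$. By Lemma 1, its probability of erring tends to zero.

For a claim of the second kind, choose distinct $A,B\in\mathrm{Src}(F,F')$. Use the gluing sequence $F,A,F',B,F,A,\dots$ with $k=t+3$ worlds. Give the copies in $W_k$ fresh signals drawn under $\theta$, and give all other copies base signals.

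Then $W_k$ is a $(\theta,\emptyset)$-world. Every other world is a $(\theta,U)$-world with $U\subseteq\mathcal V\setminus F$ or $U\subseteq\mathcal V\setminus F'$. Lemma 1 gives exponentially small bounds, uniformly over these worlds and with the same event $T_t$. By a union bound, with probability tending to one, $W_k$ does not err and no other world disagrees. Consecutive worlds have a copy in common, so all outputs in $W_1$ are then within $k\delta_t$ of $\mathbf 1_\theta$.

It remains to show that $W_1$ reproduces the base run outside $F$. Let the *index* of a copy be the largest $j$ such that $W_j$ contains it. A copy of index $j$ receives only base-run messages and messages from copies of index at most $j+1$. Copies of index at most $k-1$ have base signals. By induction on $s$, after iteration $s$ every copy of index at most $k-1-s$ has the same history as its agent in the base run. For $s=t$ this covers all copies of index at most $2$, and hence all of $W_1$. ∎

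### 5.3 A Matching Learning Rule

We use the views and scenarios of Section 4.3 with $r=4n+5nM$, where $M$ is the number of fault sets.

A *marking* assigns a state, called its *mark*, to each of some plausible scenarios. It is *$s$-good* if the following hold.

- **(G1)** No $s$-chain of length at most $2$ joins two scenarios with different marks.
- **(G2)** If plausible scenarios $\sigma,\tau$ share $S$ at round $s$, and $(F_\sigma,F_\tau,S)$ is a doubly split source triple, then both are marked.

Property (G2) persists when $s$ increases or more scenarios are marked.

**Lemma 6.** *Assume the network hypothesis and the conditions of Theorem 3(a) or 3(b). Then there is a $4n$-good marking in which every likely scenario $\sigma$ has mark $\theta_\sigma$.*

**Lemma 7.** *Let $F$ be a fault set and let $s+5n\le r$. Every $s$-good marking extends to an $(s+5n)$-good marking in which all plausible scenarios with fault set $F$ are marked.*

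*Proof of sufficiency in Theorem 3.* Start from Lemma 6 and apply Lemma 7 once for each fault set. This gives an $r$-good marking of all plausible scenarios, which is fixed in advance as part of the rule.

> **Algorithm 2** (agent $i$, horizon $t$). Observe $t-r$ signals and exchange views for $r$ rounds. Find a plausible scenario in which $i$ is non-faulty and has its actual final view, and output the point mass at its mark. If there is no such scenario, output a fixed point mass.

By (G1), the output does not depend on which scenario is found. If the actual scenario is plausible, all non-faulty agents output its mark. If it is likely, this mark is $\theta^*$. Inequality (2) gives the two exponents. ∎

*Proof of Lemma 7.* Put $s_1=s+3n$.

*Step 1: no $s_1$-chain of length at most $5$ joins different marks.* Suppose one does. Passing to a subchain, we may assume that its interior scenarios are unmarked.

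Consider such an $s'$-chain $\sigma_0,\dots,\sigma_k$ with $k\ge3$ and $s'\ge s+n$. By Lemma 2, the unmarked scenarios $\sigma_1,\sigma_2$ share a source component at round $s'-n\ge s$. By (G2), one of their fault sets does not split it. Lemma 3 lets us delete the corresponding scenario, leaving an $(s'-n)$-chain. After at most three deletions we have an $s$-chain of length at most $2$, contrary to (G1).

*Step 2: extending the marking.* Let $\mathcal U$ be the set of unmarked plausible scenarios with fault set $F$. If $\mathcal U$ is empty, there is nothing to do. Otherwise we use the following fact.

(∗) Let $\sigma\in\mathcal U$, let $\rho$ be plausible, and let $\sigma\sim_{s'}\rho$ with $s'\ge s+n$. Then $\mathrm{Src}(F,F_\rho)$ has exactly one member, and $\sigma,\rho$ share it at round $s'-n$.

Indeed, they share some member by Lemma 2. If there were two members, the triple would be doubly split, and (G2) would imply that $\sigma$ is marked.

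Taking $\rho=\sigma$ in (∗) shows that $G-F$ has a unique source component. Fix an agent $z$ in it, and divide $\mathcal U$ into groups according to the view of $z$ at round $s_1$. Any two members of a group are related by $\sim_{s_1}$. By Step 1, all marked scenarios that can be reached from a given group by an $s_1$-chain of length at most $2$ have the same mark. Give this mark to the whole group. If there are no such scenarios, give the whole group one arbitrary mark.

*Step 3: the extension satisfies (G1) at round $s_1+2n=s+5n$.* Let $\sigma,\rho,\tau$ be an $(s_1+2n)$-chain with marked ends. Shorter chains are covered by repeating a scenario. If neither end is in $\mathcal U$, the marks agree by Step 1. If exactly one is, they agree by Step 2.

Suppose both ends are in $\mathcal U$. By (∗), each shares the unique member of $\mathrm{Src}(F,F_\rho)$ with $\rho$ at round $s_1+n$. Hence $\sigma\sim_{s_1+n}\tau$. By (∗) again, $\sigma$ and $\tau$ share $z$ at round $s_1$. They lie in the same group and have the same mark. ∎

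*Proof of Lemma 6.* In case (a), mark only the likely scenarios, each with its own state. Lemma 4 gives (G1), and (G2) is vacuous.

In case (b), deleting at most $2f$ agents leaves a nonempty graph of minimum degree at least $f$. So every member of every $\mathrm{Src}(F,F'')$ has more than $f$ agents. If $(F,F')$ is not separating, its only source is $\mathcal V\setminus(F\cup F')$. This set meets every member of every $\mathrm{Src}(F,F'')$, because such a member avoids $F$ and is too large to lie in $F'$. Thus $F$ does not split it, and by symmetry neither does $F'$. A triple is therefore doubly split if its pair is separating, and unsplit otherwise. We obtain the following fact.

(∗∗) Let $\sigma\sim_s\tau$ be plausible scenarios with different states, where $s\ge n$. Then $(F_\sigma,F_\tau)$ is not separating, and the scenarios share $\mathcal V\setminus(F_\sigma\cup F_\tau)$ at round $s-n$. Moreover, $\rho\sim_s\sigma$ implies $\rho\sim_{s-n}\tau$.

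Indeed, the two scenarios share a source $S$ by Lemma 2. Their common empirical distributions on $S$ have divergence below $\beta$ from both states. By Condition 1, the triple is not doubly split. The last assertion is Lemma 3.

Call plausible scenarios $\sigma,\sigma'$ *partners* if $\sigma\sim_{4n}\sigma'$ and $(F_\sigma,F_{\sigma'})$ is separating. By (∗∗), partners have the same state. Mark $\sigma$ with $\theta_\sigma$ if it is likely or has a partner. Then (G2) holds.

Suppose a $4n$-chain $\sigma,\rho,\tau$ violates (G1). The state of $\rho$ differs from that of at least one end, so (∗∗) gives $\sigma\sim_{3n}\tau$. Let $\sigma'=\sigma$ if $\sigma$ is likely, and let $\sigma'$ be a partner of $\sigma$ otherwise. Define $\tau'$ in the same way. Three further applications of (∗∗) give
$$\sigma'\sim_{2n}\tau,\qquad\sigma\sim_{2n}\tau',\qquad\sigma'\sim_n\tau'.$$
By (∗∗), each of $\sigma,\sigma'$ has the same empirical distributions as each of $\tau,\tau'$ on their common non-faulty agents.

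Define a profile $q$ as follows.

- If $i$ is faulty in both $\sigma$ and $\sigma'$, put $q_i=\ell_i(\cdot|\theta_\tau)$.
- Otherwise, if $i$ is faulty in both $\tau$ and $\tau'$, put $q_i=\ell_i(\cdot|\theta_\sigma)$.
- Otherwise, $i$ is non-faulty in at least one scenario on each side. All of the four scenarios in which $i$ is non-faulty then give it the same empirical distribution. Take this as $q_i$.

For each $\lambda\in\{\sigma,\sigma',\tau,\tau'\}$, every term of $D_{\theta_\lambda}(q;\mathcal V\setminus F_\lambda)$ is either zero or the corresponding term of $\mathrm{cost}(\lambda)$. So this sum is at most $\mathrm{cost}(\lambda)$. Hence $\theta_\sigma$ claims $q$: the claim is of the first kind if $\sigma$ is likely, and of the second kind otherwise. Likewise $\theta_\tau$ claims $q$. This contradicts Condition 2. ∎

## 6 Conclusion

For tolerances $\delta_t<1/4$ with $t\delta_t\to\infty$, Theorem 2 gives an exact form, at the level of exponents, of the tradeoff that Su and Vaidya asked about. It holds on every directed network and for any finite number of states. On a network that cannot reach consensus, disagreement can sometimes be made exponentially rarer than error, and doing so can require a worse error exponent.

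Several cases remain open. For exact agreement, we have determined the region only for the two classes of networks in Theorem 3. Our theorems do not determine the region in general for $\delta_t=c/t$ with a constant $c>1/3$. The lower bounds use the full information of the Byzantine agents, so private links or signatures may change the answer. Finally, we do not know how much of the region can be reached by efficient rules, or by agents who know only their own neighborhoods and likelihoods.
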